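\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\Hd}{\mathcal{H}^d}
\newcommand{\Ct}{\mathcal{C}_\tau}
\newcommand{\Et}{\mathcal{E}_\tau}
\newcommand{\RN}{\mathrm{RowNormalize}}
\newcommand{\Stat}{\mathrm{Stat}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{STARK converges via completing a square\\ and counting fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

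\begin{abstract}
We give short, self-contained proofs of the guarantees of Kubal et al.\ for STARK, their method for denoising spatial transcriptomics images. Their statistical theorem says that all stationary points of the objective approach the ground truth at rate $\mathcal{O}(R^{-1/2})$ in the number of reads $R$. We obtain it in a few lines by completing a square with the graph weights held fixed. No auxiliary problem, representer theorem, matrix perturbation bound or concentration inequality is needed. The resulting bound is nonasymptotic, has explicit constants, and holds for every iterate of the algorithm. The same square, together with the fact that there are only countably many stationary points, gives their second theorem: the iterates converge. This proof uses no form of the Kurdyka--{\L}ojasiewicz inequality.
\end{abstract}

\section{Introduction}

Spatial transcriptomics records which genes are expressed at which locations in a tissue. Each sequenced molecule, or \emph{read}, has a cost, so one would like to reconstruct the image from few reads. For this purpose Kubal et al.~\cite{stark} proposed STARK, a kernel ridge regression with a graph Laplacian penalty whose weights are learned along with the image.

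Learning the weights makes the objective nonconvex and makes the penalty depend on the noise. Kubal et al.\ nevertheless prove an error rate for all stationary points \cite[Theorem~3.2]{stark}, and show that their algorithm converges to one of them \cite[Theorem~3.5]{stark}. In this note we prove both results, at full strength, by simpler means.

\subsection{Mathematical formulation}\label{sec:model}

We use the model of~\cite{stark}.

\paragraph{Images.}
Fix pixels $q_1,\dots,q_m$ in a domain $\mathcal{Q}\subseteq\bR^2$. Let $\mathcal{H}$ be a reproducing kernel Hilbert space (RKHS) on $\mathcal{Q}$ with positive semidefinite kernel $\mathcal{K}$. An image is a function $F:\mathcal{Q}\to\bR^d$ in the product Hilbert space $\Hd$. The ground truth $F^\star\in\Hd$ takes values in the probability simplex $\Delta_d$.\footnote{Membership of $F^\star$ in $\Hd$ is implicit in \cite[Theorem~3.2]{stark}, whose proof uses $\|F^\star\|_{\Hd}$ in its first step.}

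\paragraph{Sequencing noise.}
Let $\mathbf{u}\in\Delta_m$ satisfy $u_{\min}:=\min_i u_i>0$. The read counts follow either the law $(R_1,\dots,R_m)\sim\mathrm{Multinomial}(R,\mathbf{u})$ or the law $R_i\sim\mathrm{Poisson}(u_iR)$. Given the counts, the observation $Y_i$ has law $R_i^{-1}\mathrm{Multinomial}(R_i,F^\star(q_i))$ if $R_i\ge1$, and $Y_i=0$ otherwise. The noise is $V_i:=Y_i-F^\star(q_i)$.

\subsection{Method overview}

Let $\Et=\{(i,k):|q_i-q_k|\le\tau\}$, and let $\Ct\subseteq\bR_+^{\Et}$ be the compact convex set of row-stochastic matrices supported on $\Et$. For hyperparameters $\lambda,s_1,s_2,\tau>0$ and $\omega\ge0$, the STARK objective on $\Hd\times\Ct$ is
\begin{equation}\label{eq:J}
J(F,W):=\frac1m\sum_{i=1}^m|Y_i-F(q_i)|^2+\lambda\|F\|_{\Hd}^2+\omega S_W(F)+\omega E(W),
\end{equation}
where, with $0\log0=0$,
\begin{align*}
S_W(F)&:=\frac1{2m}\sum_{(i,k)\in\Et}W_{ik}\,|F(q_i)-F(q_k)|^2,\\
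E(W)&:=\frac{s_1^2}{2m}\sum_{(i,k)\in\Et}W_{ik}\Big(\log W_{ik}-1+\frac{|q_i-q_k|^2}{s_2^2}\Big).
\end{align*}
Starting from $W^0\in\Ct$, the algorithm computes
\begin{equation}\label{eq:U}
F^{t+1}=\argmin_{F\in\Hd}J(F,W^t),\qquad W^{t+1}=\argmin_{W\in\Ct}J(F^{t+1},W).\tag{U}
\end{equation}

Our proof of the rate rests on one observation. Every choice of weights charges the ground truth at most $S_W(F^\star)\le1$, so it does not matter how the weights depend on the data. We can compare the estimate with $F^\star$ \emph{at the estimate's own weights}, and the entropy cancels.

For the iterates, we observe that a bounded sequence whose steps tend to zero either converges or has uncountably many limit points. Here the limit points solve a system $\log w=r(w)$ with $r$ rational, and we show that such a system has only countably many solutions.

\subsection{Roadmap}

Section~\ref{sec:results} states the results and describes the two updates. Section~\ref{sec:proofs} proves the theorems, and Section~\ref{sec:discussion} discusses their scope. Three routine verifications, none of which is needed for the rate, are in Appendix~\ref{sec:deferred}.

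\subsection{Summary of contributions}

\begin{itemize}
\item We prove the rate $\mathcal{O}(R^{-1/2})$ from the identity \eqref{eq:square} and the two estimates of Section~\ref{sec:proof-rate}. The conclusion is stronger than the original: it bounds the second moment for every $R$, uniformly over all weights.
\item We prove convergence of the iterates for all hyperparameters, using only the inverse function theorem and textbook facts about field extensions. Along the way we show that the stationary points form a countable set.
\end{itemize}

\subsection{Related work}

The theorems we reprove are due to Kubal et al., and theirs are the only earlier proofs that we know.

\paragraph{The statistical rate.}
The proof in \cite[Section~5.1]{stark} introduces a noiseless problem with oracle weights. It expresses the noisy and noiseless solutions through pseudoinverses, and compares them using Wedin's perturbation theorem and the Gershgorin circle theorem. A Chernoff bound then handles pixels with few reads. Our comparison with $F^\star$ is a form of the classical basic inequality for penalized least squares~\cite{geer}. Kubal et al.\ use that inequality for their noiseless problem; we apply it to the noisy problem itself. The inverse-moment formula that replaces the Chernoff bound is also classical~\cite{chao}. For error bounds at stationary points of other nonconvex estimators, see~\cite{elsener}.

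\paragraph{Convergence of descent methods.}
The proof in \cite[Section~5.2]{stark} invokes the nonsmooth {\L}ojasiewicz inequality~\cite{bolte} and verifies the hypotheses of a convergence theorem of Attouch, Bolte and Svaiter~\cite{attouch}. The related mean shift algorithm has also been analyzed through the {\L}ojasiewicz inequality~\cite{yamasaki}. We return instead to Ostrowski's older argument about sequences with vanishing steps~\cite{ostrowski}.

\paragraph{Counting stationary points.}
Wang~\cite{wang} showed that a homoscedastic Gaussian mixture has finitely many critical points, by combining analytic curve selection with Ax's transcendence theorem~\cite{ax}. Okuno~\cite{okuno} and Am\'endola and Rodriguez~\cite{amendola} extended this to all Gaussian mixtures. These works exploit the same structure as we do: a critical point is a rational function of its own exponential weights. We need only countability, which allows us to avoid curve selection. Our count by nondegenerate systems follows the standard argument for the countable closure property of exponential fields; see~\cite{kirby}. Lemma~\ref{lem:det} is a consequence of Ax's theorem. We prove it directly, by the constant-term calculation behind Jacobi's residue formula; see~\cite{xin}.

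\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|F\|_{L^2_m}^2:=\frac1m\sum_i|F(q_i)|^2$. The map $\RN$ divides each row of a matrix by its sum. Finite sets count as countable. The data take countably many values, so all functions of them are measurable.

\section{Theoretical results}\label{sec:results}

\begin{definition}[{\cite[Definition~3.1]{stark}}]
The set $\Stat(J)$ of stationary points consists of the pairs $(\bar F,\bar W)\in\Hd\times\Ct$ for which $\nabla_FJ(\bar F,\bar W)=0$ and $-\nabla_WJ(\bar F,\bar W)$ lies in the normal cone to $\Ct$ at $\bar W$.
\end{definition}

Fix $W\in\Ct$. The function $J(\cdot,W)$ is a continuous affine function plus the quadratic form
\[
Q_W(F):=\|F\|_{L^2_m}^2+\lambda\|F\|_{\Hd}^2+\omega S_W(F),
\]
which is the square of an equivalent Hilbert norm on $\Hd$. By the Riesz representation theorem we can complete the square: there is an $F_W\in\Hd$ such that
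\begin{equation}\label{eq:square}
J(F,W)=J(F_W,W)+Q_W(F-F_W)\qquad\text{for all }F\in\Hd.
\end{equation}
Thus $F_W$ is the only minimizer, and the only critical point, of $J(\cdot,W)$. In particular, $\bar F=F_{\bar W}$ at every stationary point, and $F^{t+1}=F_{W^t}$.

\subsection{Convergence}

The first result contains \cite[Theorem~3.2]{stark}.

\begin{theorem}[Rate with respect to the reads]\label{thm:rate}
Under either noise model, for all $R\ge1$, $\lambda>0$ and $\omega\ge0$,
\begin{equation}\label{eq:rate}
\bE\sup_{W\in\Ct}\|F_W-F^\star\|_{L^2_m}^2\le\frac{2}{u_{\min}R}+\lambda\|F^\star\|_{\Hd}^2+\omega.
\end{equation}
Consequently, if $\lambda=\mathcal{O}(R^{-1})$ and $\omega=\mathcal{O}(R^{-1})$, then
\[
\bE\sup\big\{\|\bar F-F^\star\|_{L^2_m}\mid(\bar F,\bar W)\in\Stat(J)\big\}=\mathcal{O}(R^{-1/2}).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof-rate}.

\begin{remark}
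Every iterate has the form $F_W$. Hence \eqref{eq:rate} also bounds the error of the algorithm stopped after any number of iterations, even if $s_1$, $s_2$ and the stopping time are chosen from the data.
\end{remark}

We also recover \cite[Corollary~3.3]{stark}. Let
\[
M:=\Big\{\sum_{i=1}^m\mathcal{K}(q_i,\cdot)\theta_i\;\Big|\;\theta_1,\dots,\theta_m\in\bR^d\Big\}.
\]
By the reproducing property, $M^\perp$ consists of the images that vanish at every pixel.

\begin{corollary}[Error in the RKHS norm]\label{cor:rkhs}
If $\lambda=\mathcal{O}(R^{-1})$ and $\omega=\mathcal{O}(R^{-1})$, then
\[
\bE\sup_{W\in\Ct}\|F_W-F^\star\|_{\Hd}\le\inf_{F\in M}\|F-F^\star\|_{\Hd}+\mathcal{O}(R^{-1/2}).
\]
\end{corollary}

The proof is in Appendix~\ref{sec:deferred}. The next result contains \cite[Theorem~3.5]{stark}.

\begin{theorem}[Convergence of the iterates]\label{thm:iterates}
Let $\lambda,\omega>0$. For any data, $\Stat(J)$ is countable, and from any $W^0\in\Ct$ the iterates \eqref{eq:U} converge in $\Hd\times\Ct$ to a point of $\Stat(J)$.
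\end{theorem}

The proof is in Section~\ref{sec:proof-iterates}. When $\omega=0$, the rule \eqref{eq:U} does not determine the weights. With the Gaussian weights below, as in \cite[Algorithm~3.1]{stark}, the iterates are then constant and stationary from $t=1$ on.

\subsection{The two updates}

We need the following qualitative versions of the update formulas of~\cite{stark}. Both are proved in Appendix~\ref{sec:deferred}.

\begin{lemma}\label{lem:F}
The image $F_W$ lies in $M$. Its coordinates in any basis of $M$ are rational functions of $W$ whose denominators do not vanish on $\Ct$.
\end{lemma}

\begin{lemma}\label{lem:W}
Let $\omega>0$. The unique minimizer of $J(F,\cdot)$ on $\Ct$ is $\hat W(F):=\RN(\tilde W(F))$, where
\[
\tilde W_{ik}(F):=\exp\Big(-\frac{|F(q_i)-F(q_k)|^2}{s_1^2}-\frac{|q_i-q_k|^2}{s_2^2}\Big),\qquad(i,k)\in\Et.
\]
Moreover, $(F,W)\in\Stat(J)$ if and only if $F=F_W$ and $W=\hat W(F)$.
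\end{lemma}

\section{Proofs of key results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:proof-rate}

\begin{proof}
\emph{Step 1: Comparison with the ground truth.}
Let $W\in\Ct$. Two points of $\Delta_d$ are at squared distance at most $2$, and the entries of $W$ sum to $m$, so $S_W(F^\star)\le1$. Also $J(F_W,W)\ge\omega E(W)$, since the other terms of \eqref{eq:J} are nonnegative. Taking $F=F^\star$ in \eqref{eq:square} therefore gives
\begin{equation}\label{eq:basic}
\|F_W-F^\star\|_{L^2_m}^2\le J(F^\star,W)-J(F_W,W)\le\frac1m\sum_{i=1}^m|V_i|^2+\lambda\|F^\star\|_{\Hd}^2+\omega.
\end{equation}
The right-hand side does not depend on $W$.

\emph{Step 2: Size of the noise.}
The conditional mean $\bE[|V_i|^2\mid R_i]$ equals $(1-|F^\star(q_i)|^2)/R_i$ if $R_i\ge1$, by the multinomial variance formula, and equals $|F^\star(q_i)|^2$ if $R_i=0$. In both cases it is at most $2/(R_i+1)$. For $s\in[0,1]$, both the binomial and the Poisson law satisfy $\bE\,s^{R_i}\le e^{-u_iR(1-s)}$. Hence
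\[
\bE|V_i|^2\le\bE\,\frac{2}{R_i+1}=2\int_0^1\bE\,s^{R_i}\,ds\le\frac{2}{u_iR}.
\]
Together with \eqref{eq:basic}, this proves \eqref{eq:rate}. The second claim follows from Jensen's inequality, because $\bar F=F_{\bar W}$ at every stationary point.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iterates}}\label{sec:proof-iterates}

We first deduce the theorem from the following count, and then prove the count.

\begin{proposition}\label{prop:count}
Let $r_1,\dots,r_n$ be real rational functions whose denominators do not vanish on $(0,\infty)^n$. The system $\log w_i=r_i(w)$, $1\le i\le n$, has countably many solutions $w\in(0,\infty)^n$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:iterates}]
Put $T(F):=F_{\hat W(F)}$. By Lemmas~\ref{lem:F} and~\ref{lem:W} and the compactness of $\Ct$, this is a continuous map of the finite-dimensional space $M$ into a bounded subset of itself. We have $F^{t+1}=T(F^t)$ for $t\ge1$, and the stationary points are the pairs $(F,\hat W(F))$ with $T(F)=F$.

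\emph{Step 1: The steps tend to zero.}
For $t\ge1$, the identity \eqref{eq:square} and the choice of $W^{t+1}$ give
\begin{equation}\label{eq:descent}
\lambda\|F^t-F^{t+1}\|_{\Hd}^2\le J(F^t,W^t)-J(F^{t+1},W^t)\le J(F^t,W^t)-J(F^{t+1},W^{t+1}).
\end{equation}
Since $J$ is bounded below, $T(F^t)-F^t\to0$. So every limit point of $(F^t)$ is fixed by $T$.

\emph{Step 2: There are countably many fixed points.}
If $T(F)=F$, then $w:=\tilde W(F)$ determines $F=F_{\RN(w)}$ and satisfies
\[
\log w_{ik}=\log\tilde W_{ik}\big(F_{\RN(w)}\big),\qquad(i,k)\in\Et.
\]
The function $\log\tilde W_{ik}$ is a polynomial on $M$. By Lemma~\ref{lem:F}, the right-hand side is therefore rational in $w$, with nonvanishing denominator on $(0,\infty)^{\Et}$. Proposition~\ref{prop:count} applies.

\emph{Step 3: Conclusion.}
Let $x^t$ be a coordinate of $F^t$ in a basis of $M$. If $\liminf x^t<c<\limsup x^t$, then $x^t$ crosses $c$ infinitely often, with steps tending to zero. By boundedness, $c$ is then a coordinate of a limit point of $(F^t)$. Steps 1 and 2 allow only countably many such $c$, so $x^t$ converges. Thus $F^t$ tends to a fixed point $\bar F$, and $W^t=\hat W(F^t)\to\hat W(\bar F)$.
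\end{proof}

To prove Proposition~\ref{prop:count}, recall that a \emph{derivation} of a field is an additive map of the field to itself that obeys the product rule. In characteristic zero, a derivation extends uniquely to any finite extension field \cite[Chapter~VIII, \S5]{lang}.

\begin{lemma}\label{lem:det}
Let $w_1,\dots,w_p$ be algebraically independent over a field $\Bbbk$ of characteristic zero, and let $\bL$ be a finite extension of $\bL_0:=\Bbbk(w_1,\dots,w_p)$. Let $D_l$ be the extension of $w_l\,\partial/\partial w_l$ to $\bL$. Then
\[
\det\big[\delta_{il}-D_lf_i\big]_{i,l=1}^p\ne0\qquad\text{for all }f_1,\dots,f_p\in\bL.
\]
\end{lemma}

\begin{proof}
Enlarge $\bL$ so that it is Galois over $\bL_0$. By uniqueness of extensions, the $D_l$ commute with each other and with the Galois group. The determinant equals $1$ plus a signed sum of the nonempty principal minors of $[D_lf_i]$. Each such minor is a sum of derivatives: labelling its indices $1,\dots,b$, we have
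\[
\det[D_lf_i]_{i,l=1}^b=\sum_{\pi\in\mathfrak{S}_b}\operatorname{sgn}(\pi)\,D_{\pi(1)}\Big(f_1\prod_{i=2}^bD_{\pi(i)}f_i\Big),
\]
because the terms containing $D_{\pi(1)}D_{\pi(i)}f_i$ cancel in pairs on exchanging $\pi(1)$ and $\pi(i)$.

If the determinant vanished, we would thus have $1=\sum_lD_lg_l$ with $g_l\in\bL$. After averaging over the Galois group, we may take $g_l\in\bL_0$. Expand these rational functions in the field $\Bbbk((w_1))\cdots((w_p))$ of iterated formal Laurent series. There $D_l$ multiplies each monomial $w^\alpha$ by $\alpha_l$. Hence $\sum_lD_lg_l$ has constant term $0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Let $\Bbbk\subset\bR$ be the countable field generated by the coefficients of the $r_i$, and let $w$ be a solution. Renumber the indices so that $w_1,\dots,w_p$ form a maximal algebraically independent subset of its coordinates over $\Bbbk$; possibly $p=0$. For $j>p$, clear denominators in the minimal polynomial of $w_j$ over $\Bbbk(w_1,\dots,w_p)$. This gives $P_j\in\Bbbk[x_1,\dots,x_p,x_j]$ with $P_j(w)=0$ and $\partial_jP_j(w)\ne0$. So $w$ solves the square system
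\begin{equation}\label{eq:system}
\log x_i-r_i(x)=0\quad(i\le p),\qquad P_j(x)=0\quad(j>p).
\end{equation}
Only countably many such systems arise, because $\Bbbk$ is countable. In each of them, the solutions with invertible Jacobian matrix are isolated, hence countable. It remains to show that the Jacobian matrix of \eqref{eq:system} is invertible at $w$.

Take the derivations of Lemma~\ref{lem:det} on $\bL=\Bbbk(w_1,\dots,w_n)\subset\bR$, and set $v_l:=(D_lw_1,\dots,D_lw_n)\in\bR^n$. The chain rule gives $\nabla h(w)\cdot v_l=D_l(h(w))$ for every rational function $h$ over $\Bbbk$ that is defined at $w$. Therefore, for $i,l\le p<j$,
\[
\nabla(\log x_i-r_i)(w)\cdot v_l=\delta_{il}-D_l(r_i(w)),\qquad\nabla P_j(w)\cdot v_l=0.
\]
Multiply the Jacobian matrix on the right by the matrix whose columns are $v_1,\dots,v_p$ and the standard basis vectors $e_{p+1},\dots,e_n$. The product is
\[
\begin{pmatrix}\big[\delta_{il}-D_l(r_i(w))\big]_{i,l\le p}&*\\[2pt]0&\mathrm{Diag}\big(\partial_jP_j(w)\big)_{j>p}\end{pmatrix},
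\]
which is invertible by Lemma~\ref{lem:det}. So the Jacobian matrix is invertible too.
\end{proof}

\begin{remark}
A reader willing to quote {\L}ojasiewicz theory can replace the count by the following result of Absil, Mahony and Andrews \cite[Theorem~3.2]{absil}. Let $\Phi$ be real-analytic on a Euclidean space, and let $\sigma>0$. A bounded sequence $(x^t)$ converges if, for all $t$,
\[
\Phi(x^t)-\Phi(x^{t+1})\ge\sigma|\nabla\Phi(x^t)|\,|x^{t+1}-x^t|
\]
and $\Phi(x^t)=\Phi(x^{t+1})$ implies $x^t=x^{t+1}$. Take $\Phi(F):=J(F,\hat W(F))$, which is analytic on $M$. Since $J(\cdot,W^t)\ge\Phi$ with equality at $F^t$, the two functions have the same gradient there. By \eqref{eq:square}, its norm is at most $B\|F^t-F^{t+1}\|_{\Hd}$ with $B$ independent of $t$. Both hypotheses now follow from \eqref{eq:descent}.
\end{remark}

\section{Discussion}\label{sec:discussion}

The two guarantees depend on different features of STARK. The rate uses only that the weights are row-stochastic, so it holds for any rule that selects weights in $\Ct$. Convergence of the iterates uses the Gaussian rule, through the fact that the image is rational in the weights while the logarithms of the unnormalized weights are polynomial in the image.

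The first term of \eqref{eq:rate} is simply a bound on the error of the raw data. Like the original theorem, our bound therefore does not quantify what smoothing gains at very low sequencing depth. Doing so would require information about the spectrum of the kernel or about the learned weights.

\appendix

\section{Deferred proofs}\label{sec:deferred}

These arguments are condensed forms of those in \cite[Appendix~B]{stark}.

\begin{proof}[Proof of Lemma~\ref{lem:F}]
Orthogonal projection onto $M$ preserves the pixel values and does not increase $\|\cdot\|_{\Hd}$. Hence the unique minimizer $F_W$ lies in $M$. Its coordinates solve a linear system $A(W)x=b$, where $b$ does not depend on $W$ and $A(W)$ is the matrix of $Q_W$ on $M$. This matrix is affine in $W$ and positive definite for $W\in\Ct$, so Cramer's rule gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
The part of $J(F,W)$ that depends on $W$ is the strictly convex function
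\[
\frac{\omega s_1^2}{2m}\sum_{(i,k)\in\Et}W_{ik}\Big(\log\frac{W_{ik}}{\tilde W_{ik}(F)}-1\Big).
\]
Its gradient has entries $\frac{\omega s_1^2}{2m}\log(W_{ik}/\tilde W_{ik}(F))$. At $W=\hat W(F)$ these are constant along each row, so the gradient is orthogonal to all differences of points of $\Ct$. Thus $\hat W(F)$ satisfies the normal cone condition. By strict convexity, any point that does so is the unique minimizer. The description of $\Stat(J)$ follows from this and \eqref{eq:square}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rkhs}]
Let $F^\star_M$ be the orthogonal projection of $F^\star$ onto $M$; it agrees with $F^\star$ at the pixels. Since $M\cap M^\perp=\{0\}$, the seminorm $\|\cdot\|_{L^2_m}$ is a norm on the finite-dimensional space $M$. So $\|\cdot\|_{\Hd}\le C\|\cdot\|_{L^2_m}$ on $M$, with $C$ independent of $R$ and of the data. By Lemma~\ref{lem:F}, $F_W-F^\star_M\in M$, whence
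\[
\|F_W-F^\star\|_{\Hd}\le\|F^\star_M-F^\star\|_{\Hd}+C\|F_W-F^\star\|_{L^2_m}.
\]
Take the supremum over $W$, and apply Jensen's inequality and \eqref{eq:rate}.
\end{proof}

\end{document}
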